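# Exact Conditions for Graph Metrics from the Algebraic Path Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Many distances between the nodes of a graph are solutions of an algebraic path problem (APP). Fita Sanmartín, Damrich and Hamprecht gave two sets of sufficient conditions for the APP of a semiring to obey the triangle inequality. We replace them by one criterion that needs no distributivity and is necessary and sufficient for the directed triangle inequality. We then classify the symmetrized distances that add up across cut vertices. For random walks with commuting edge labels, every such distance is a mixture of commute cost, potential and shortest path distances. No continuity or monotonicity is assumed. Finally, we determine exactly which quasi-arithmetic means can replace the exponential mean in the log-norm distance.

## 1. Introduction

Learning on a graph usually begins with a choice of distance between its nodes. The shortest path distance keeps only the cheapest route, and the commute cost distance averages over the routes of a random walker. The potential distance moves between these two. Each combines edge costs along a path by one operation and aggregates paths by another, so each is an instance of the APP.

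Fita Sanmartín et al. (2022), henceforth FDH, asked which instances give a metric. They map the value of the APP to a number by a function $g$. Their Theorems 4.3 and 4.4 prove the triangle inequality over a semiring when $g$ is subadditive and monotone and a condition on cycles holds. These conditions are only sufficient. They also miss the log-norm distance of the same paper, whose operations are not distributive.

We show that one property of $g$ can replace monotonicity, the cycle condition and distributivity: prolonging some of the paths must not lower the value. Together with subadditivity, this property is also necessary for the directed triangle inequality.

Necessity is harder for the symmetrized distance on strongly connected graphs, because slack in one direction may hide a violation in the other. We settle this problem for two classes. One contains the log-norm distances. The other consists of all random-walk distances that add up across cut vertices.

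Our contributions are: 1) an exact criterion for arbitrary strong bimonoids, which contains both theorems of FDH (Theorem 4.2); 2) a classification of the cutpoint additive distances (Theorem 5.1); 3) an extension of the log-norm metric theorem, with its converse (Theorem 3.1).

### 1.1. Related Work

The triangle inequality is usually proved for one family at a time. Examples are the potential distance (Kivimäki et al., 2014; Françoisse et al., 2017), nonlinear resistances (Gurvich, 2010) and bridge distances (Gurvich & Naumova, 2026). Chebotarev (2013) studies cutpoint additive distances and constructs families of them.

The closest general results are those of FDH, and we reuse their decomposition of hitting paths. Restoring distributivity by enlarging the algebra is an old idea; see Lengauer & Theune (1991).

Mu et al. (2024) proved that monotone additive statistics of bounded real random variables are mixtures of exponential means. Haapasalo (2025) gives such representations over preordered semirings. Step 1 of Appendix C.3 follows the method of Mu et al. and uses a comparison theorem of Fritz (2024). These representation theorems assume additivity and monotonicity, which we must derive from the symmetrized distance. We must also treat laws with geometric tails, which lie outside the domains considered by Mu et al.

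For smooth functions, the concavity argument in Appendix B.2 goes back to the comparison of risk aversion by Pratt (1964).

## 2. Preliminaries

### 2.1. Algebraic Path Problem

A **strong bimonoid** $(S,\oplus,\otimes,\bar0,\bar1)$ consists of a commutative monoid $(S,\oplus,\bar0)$ and a monoid $(S,\otimes,\bar1)$ in which $\bar0$ is absorbing. It is a **semiring** if $\otimes$ distributes over $\oplus$. As in FDH, the countable sums that we evaluate are assumed to exist and to be independent of order and grouping. In a semiring they also obey distributivity. We write $a\preceq b$ if $a\oplus c=b$ for some $c$.

Graphs are finite and directed, and may have loops and parallel edges. An $S$-graph has edge costs $c(e)\in S\setminus\{\bar0\}$. Paths may repeat nodes. The set $\mathcal P^h_{st}$ of **hitting paths** consists of the paths from $s$ to $t$ that visit $t$ only at the end. Given $g:S\to[0,\infty]$ with $g(\bar1)=0$ and $g(\bar0)=\infty$, put

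$$d_L(s,t)=g\Big(\bigoplus_{\pi\in\mathcal P^h_{st}}\bigotimes_{e\in\pi}c(e)\Big),\qquad d(s,t)=d_L(s,t)+d_L(t,s).$$

### 2.2. Bags

A **bag** is a countable multiset of elements of $S\setminus\{\bar0\}$. The sum $a+b$ of two bags is their multiset union. The product $ab$ collects all pairwise $\otimes$-products other than $\bar0$. These operations are distributive even when those of $S$ are not. We write $0=\emptyset$, $1=\{\bar1\}$ and $a^*=1+a+a^2+\cdots$. By $g(a)$ we mean $g$ of the $\oplus$-sum of $a$.

A **network** is a graph with an entrance node that has no incoming edges and a different exit node that has no outgoing edges. A bag is **rational** if it collects the costs of all entrance-to-exit paths of a network. Parallel, series and loop connections show that rational bags are closed under sum, product and star. An "edge with value $a$" means a copy of a network for $a$, with all nodes that lie on no entrance-to-exit path removed. The value $0$ means no edge.

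Let $h_{st}$ be the bag of costs of $\mathcal P^h_{st}$, so that $d_L(s,t)=g(h_{st})$. We have $h_{ss}=1$. For $s\ne t$, the bag $h_{st}$ is rational: delete the edges leaving $t$, and add an entrance with copies of the edges leaving $s$.

### 2.3. Random Walks

Let $M$ be a monoid. An **$M$-walk** is a strongly connected graph whose edges carry positive transition probabilities $p_e$ and labels $x_e\in M$. The identity is an allowed label. In this setting $h_{st}$ denotes the law of the product of the labels read by a walker from $s$ until it first reaches $t$.

Consider a network with positive edge weights and labels in $M$. Each entrance-to-exit path puts the product of its weights on the product of its labels. The resulting measure $a$ is **rational** if its mass $|a|$ is finite, and is a **rational law** if $|a|=1$. We multiply measures by convolution and identify $x\in M$ with its point mass. Rational measures are closed under positive multiples, sums and products, and under star when $|a|<1$. Every $h_{st}$ is a rational law.

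A nonzero rational measure with $|a|\le1$ can serve as an edge of probability $|a|$. To see this, let $m_i$ be the total weight of the paths from node $i$ to the exit. Multiply the weight of each edge $ij$ by $m_j/m_i$, or by $m_j$ if $i$ is the entrance. Path weights are unchanged, and the weights leaving each interior node now sum to one.

A **statistic** is any function $g$ from rational laws to $[0,\infty)$ with $g(1)=0$. It defines $d_L(s,t)=g(h_{st})$ and $d$ as before. For other nonzero rational measures we set $g(a)=g(a/|a|)$. This is the APP of the convolution semiring, and it includes all nine distances in Table 1 of FDH, in symmetrized form.

## 3. Mean-Norm Distances

The log-norm distance takes an exponential mean of the $r$-norm of the costs along a path. We ask which other means may be used.

Let $\varphi:[0,\infty)\to[0,L)$ be a continuous increasing bijection, where $0<L\le\infty$. Assume $\varphi(x)=O(e^{\eta x})$ for every $\eta>0$, which keeps the distances finite. Put $\rho(X)=\varphi^{-1}(\mathbb E\varphi(X))$. For $r\in[1,\infty]$ and real edge costs, define the **mean-norm distance**

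$$D_{\varphi,r}(s,t)=\rho\big(\|c(\pi_{st})\|_r\big)+\rho\big(\|c(\pi_{ts})\|_r\big).$$

Here $\pi_{st}$ is the random hitting path and $c(\pi)$ is the list of its edge costs. The log-norm distance is the case $\varphi(x)=1-e^{-\mu x}$.

Call $(\varphi,r)$ **metric** if $D_{\varphi,r}$ is a metric on every strongly connected graph, for all positive transition probabilities and costs. Write $x\otimes_r y=\|(x,y)\|_r$.

**Theorem 3.1.**

1. *The pair $(\varphi,r)$ is metric if and only if*
$$\rho(X\otimes_rY)\le\rho(X)+\rho(Y)\tag{1}$$
*for all independent $X,Y\ge0$ that take at most two values each.*
2. *The pair $(\varphi,1)$ is metric if and only if $\varphi$ has a positive log-concave derivative on $(0,\infty)$. In that case $(\varphi,r)$ is metric for every $r$.*
3. *The pair $(\varphi,\infty)$ is metric if and only if*
$$\varphi(x+y)\ge\varphi(x)+\varphi(y)-\varphi(x)\varphi(y)/L\qquad\forall x,y\ge0,\tag{2}$$
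*where $1/\infty=0$. Condition (2) is necessary for every $r$.*

The proof is in Appendix B. For example, whatever $r$ is, the functions $x^p$ and $1-e^{-\mu x^p}$ with $p,\mu>0$ give metric pairs exactly when $p\ge1$. The log-norm metric theorem (FDH, Lemma G.1) is the boundary case $p=1$ of the second family.

## 4. When Does a Strong Bimonoid Define a Distance?

Edge costs are often subject to a normalization. We encode it by a set $H$ of rational bags. Call $H$ **admissible** if $1\in H$, and $a+by\in H$ whenever $a,b$ are rational and $a+b,\,y\in H$. One example is the set of all rational bags. When costs carry probabilities, another is the set of rational bags of total probability one.

Consider two properties of $g$.

- **(S) Subadditivity:** $g(ab)\le g(a)+g(b)$ for all $a,b\in H$.
- **(P) Prolongation:** $g(a+b)\le g(a+by)$ for all rational $a,b$ with $a+b\in H$ and all $y\in H$.

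For a statistic, we read these with measures in place of bags and with $H$ the set of rational laws. The following identity explains their role.

**Lemma 4.1.** *Let $s,q,t$ be distinct nodes of an $S$-graph or an $M$-walk. There are rational $a,b$ with*

$$h_{st}=a+b,\qquad h_{sq}h_{qt}=a+b\,h_{tq}h_{qt}.$$

*If every path from $s$ to $t$ visits $q$, we may take $b=0$.*

Call a triple $(s,q,t)$ **$H$-valued** if $h_{st},h_{sq},h_{qt},h_{tq}\in H$.

**Theorem 4.2.** *Let $S$ be a strong bimonoid and let $H$ be admissible. The inequality*

$$d_L(s,t)\le d_L(s,q)+d_L(q,t)$$

*holds for every $H$-valued triple in every $S$-graph if and only if $g$ satisfies (S) and (P).*

*In particular, for a semiring, $d_L$ satisfies the triangle inequality on all $S$-graphs if and only if*

$$g(a\otimes b)\le g(a)+g(b),\qquad g(a\oplus b)\le g(a\oplus b\otimes y)\qquad\forall a,b,y\in S.$$

The graphs in this theorem need not be strongly connected. The proofs are in Appendix A.

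*Remark 4.3.* For a given triple, the proof uses (P) only with $y=h_{tq}h_{qt}$. For the $\oplus$-sum $y$ of this bag, Theorem 4.3 of FDH assumes that $b\otimes y\preceq b$ for all $b$ and that $g$ is decreasing. Their Theorem 4.4 assumes that $b\preceq b\otimes y$ and that $g$ is increasing away from $\bar0$. Either pair of assumptions gives the required instance of (P), so both theorems follow.

*Remark 4.4.* The gain is strict even for semirings. In a convolution semiring, distinct probability measures are incomparable under $\preceq$. Both cycle conditions of FDH therefore fail unless $h_{tq}h_{qt}=1$. In contrast, (S) and (P) hold for every metric pair of Theorem 3.1.

## 5. Which Distances Are Cutpoint Additive?

Call $d$ **cutpoint additive** if $d(s,t)=d(s,q)+d(q,t)$ whenever $q$ lies on every path from $s$ to $t$ and on every path from $t$ to $s$. Chebotarev (2013) also requires the converse implication, which we do not need.

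Let $M$ be commutative. An **order unit** is an element $u$ such that every element of $M$ divides a power of $u$. If $M$ is finitely generated, the product of its generators is one. Let

$$W=\{w:M\to[0,\infty)\;:\;w(xy)=w(x)+w(y),\ w(u)=1\}.$$

This set is compact under pointwise convergence, since $w(x)\le n$ when $x$ divides $u^n$. For $X$ with law $a$, define

$$K_a(\mu,w)=\begin{cases}\mathbb E\,w(X),&\mu=0,\\[2pt] -\frac1\mu\log\mathbb E\,e^{-\mu w(X)},&0<\mu<\infty,\\[2pt] \min_{x\in\operatorname{supp}a}w(x),&\mu=\infty.\end{cases}$$

These statistics give the commute cost, potential and symmetrized shortest path distances for the edge costs $w(x_e)$. Our main result says that they generate all cutpoint additive distances.

**Theorem 5.1.** *Let $M$ be any monoid and $g$ any statistic. The following are equivalent.*

1. *On every $M$-walk, $d$ satisfies the triangle inequality and is cutpoint additive.*
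2. *The statistic $g$ satisfies (P), and $g(ab)=g(a)+g(b)$ for all rational laws $a,b$.*

*If $M$ is commutative and has an order unit, they are also equivalent to the following.*

3. *There is a finite positive Borel measure $\nu$ on $[0,\infty]\times W$ such that, for every rational law $a$,*
$$g(a)=\int K_a(\mu,w)\,d\nu(\mu,w).\tag{3}$$

The proof is in Appendix C. It begins with a graph on which the backward terms of $d$ cancel, which gives additivity of $g$. The return edge needed for strong connectivity leaves an error term in (P). We remove it by showing that a geometric law has arbitrarily many factors of the form $1+\varepsilon y$ when $\varepsilon$ is small. A second factorization carries (3) from finitely supported laws to all rational laws.

For ordinary costs, $M=([0,\infty),+)$ and $u=1$, the set $W$ contains only the identity map. The distances in statement 1 are then exactly

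$$d=\int_{[0,\infty]}\mathrm{PD}_\mu\,d\nu(\mu),$$

where $\mathrm{PD}_\mu$ is the potential distance, $\mathrm{PD}_0$ the commute cost distance and $\mathrm{PD}_\infty$ the symmetrized shortest path distance. If $\nu\ne0$ and the costs are positive, $d$ is a metric.

On a fixed graph, no order unit is needed and the mixture can be taken finite.

**Corollary 5.2.** *Let $M$ be any commutative monoid, and suppose statement 1 holds. On each $M$-walk with $n$ nodes, $d$ is a nonnegative combination of at most $\binom n2$ commute cost, potential and symmetrized shortest path distances. Each of them uses the given transition probabilities and its own nonnegative edge costs.*

If the costs are not normalized at all, only one of the three types survives.

**Corollary 5.3.** *Let $S$ be a strong bimonoid with commutative $\otimes$. Suppose that on every strongly connected $S$-graph, $d$ is finite, is cutpoint additive and satisfies the triangle inequality. Then on each such graph, $d$ is a nonnegative combination of symmetrized shortest path distances.*

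## 6. Conclusion

Subadditivity and prolongation characterize the directed triangle inequality for the APP, with or without distributivity. For the symmetrized distance we obtained exact answers in the mean-norm and cutpoint additive classes. With commuting labels, the second class contains only mixtures of the three classical distances.

Two questions remain. Outside these classes, we have shown only that (S) and (P) are sufficient for the symmetrized inequality. We also do not know whether noncommuting labels allow cutpoint additive distances that are not such mixtures.

## A. When Does a Strong Bimonoid Define a Distance?

### A.1. Proof of Lemma 4.1

Let $\alpha$ collect the hitting paths from $s$ to $t$ that avoid $q$. Let $\beta$ collect the hitting paths from $s$ to $q$ that avoid $t$. Both are rational, as one sees by deleting the avoided node. As in Lemma F.2 of FDH, cut every other hitting path at its first visit to the third node. This gives

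$$h_{st}=\alpha+\beta h_{qt},\qquad h_{sq}=\beta+\alpha h_{tq}.$$

These identities come from bijections between paths, so they need no distributivity in $S$. Multiply the second on the right by $h_{qt}$, and take $a=\beta h_{qt}$ and $b=\alpha$. ∎

### A.2. Proof of Theorem 4.2

Taking $a=0$ in the definition of admissibility shows that $H$ is closed under products.

Assume (S) and (P). The triangle inequality is trivial if two nodes coincide. Otherwise Lemma 4.1 gives

$$g(h_{st})=g(a+b)\le g(a+b\,h_{tq}h_{qt})=g(h_{sq}h_{qt})\le g(h_{sq})+g(h_{qt}).\tag{4}$$

The same computation applies to statistics on $M$-walks.

Conversely, let $a,b\in H$. Take edges $s\to q$, $q\to t$ and $t\to q$ with values $a$, $b$ and $1$. Then

$$(h_{st},h_{sq},h_{qt},h_{tq})=(ab,\,a,\,b,\,1).$$

The triple is $H$-valued, and its triangle inequality is (S).

Now let $a+b,\,y\in H$. Take edges $s\to q$, $s\to t$, $q\to t$ and $t\to q$ with values $a$, $b$, $1$ and $y$. Then

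$$(h_{st},h_{sq},h_{qt},h_{tq})=(a+b,\,a+by,\,1,\,y).$$

This triple is $H$-valued, and its triangle inequality is (P).

In a semiring, the map from rational bags to their $\oplus$-sums is a surjective homomorphism. The last assertion follows by taking $H$ to be the set of all rational bags. ∎

For Remark 4.3, the exclusion of $\bar0$ in the increasing case is harmless. If $a\oplus b\otimes y=\bar0$, the right side of (P) is infinite. If $a\oplus b=\bar0$, regrouping $a\oplus b\oplus a\oplus b\oplus\cdots$ gives $a=b=\bar0$, and (P) is an equality.

## B. Mean-Norm Distances

The length $|\pi|$ of a random hitting path has an exponential tail, and $\|c(\pi)\|_r\le|\pi|\max_ec(e)$. By the growth assumption and dominated convergence, $D_{\varphi,r}$ is finite and continuous in the nonnegative edge costs.

### B.1. Proof of Theorem 3.1, Part 1

Assume (1) for variables with at most two values. The laws on a given finite set with a given value of $\mathbb E\varphi$ form a polytope whose vertices have at most two atoms. Moreover, $\mathbb E\varphi(X\otimes_rY)$ is bilinear in the two laws. Hence (1) holds for all finitely supported variables. It extends to rational laws by replacing all but finitely many values by zero and using monotone convergence.

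Thus $\rho$ satisfies (S) on $M=([0,\infty),\otimes_r)$. It satisfies (P) because $x\otimes_ry\ge x$. Now (4) gives the triangle inequality. Symmetry is built in, and positive costs give positive distances between distinct nodes.

Conversely, suppose that $(\varphi,r)$ is metric. By continuity, the triangle inequality also holds when some costs vanish. Consider the following walk.

- From $s$, move to $q$ at a cost distributed as $X$.
- From $q$, return to $s$ at cost zero with probability $\varepsilon$. Otherwise move to $t$ at a cost distributed as $Y$.
- From $t$, move to $q$ at cost zero.

The backward terms in the triangle inequality cancel, leaving

$$\rho(X\otimes_rZ\otimes_rY)\le\rho(X)+\rho(Z\otimes_rY).$$

Here $Z$ is the $r$-norm of $J$ further independent copies of $X$, where $\Pr(J=j)=(1-\varepsilon)\varepsilon^j$. If $X,Y\le C$, the event $J\ge1$ contributes at most $\sum_{j\ge1}\varepsilon^j\varphi(C(j+2))$ to either expectation involving $Z$. This tends to zero with $\varepsilon$, which proves (1). ∎

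### B.2. Proof of Theorem 3.1, Part 2

Put $\psi_y(v)=\varphi(\varphi^{-1}(v)+y)$. For $r=1$ and constant $Y=y$, inequality (1) says that $\psi_y$ is concave. Conversely, if every $\psi_y$ is concave, two applications of Jensen's inequality give

$$\mathbb E\varphi(X+Y)\le\mathbb E\varphi(\rho(X)+Y)\le\varphi(\rho(X)+\rho(Y)).$$

So $(\varphi,1)$ is metric exactly when every $\psi_y$ is concave. Since $x\otimes_ry\le x+y$, inequality (1) then holds for all $r$.

If $\varphi'$ is positive and log-concave, then $\psi_y'(\varphi(x))=\varphi'(x+y)/\varphi'(x)$ is nonincreasing in $x$. Hence $\psi_y$ is concave.

Now suppose that every $\psi_y$ is concave, and put $\Delta_h(x)=\varphi(x+h)-\varphi(x)$ for $h>0$. The ratio $\Delta_h(x+y)/\Delta_h(x)$ is the slope of the chord of $\psi_y$ over $[\varphi(x),\varphi(x+h)]$. It is therefore nonincreasing in $x$, and

$$\Delta_h(x+y)^2\ge\Delta_h(x)\Delta_h(x+2y).$$

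Thus the continuous function $f_h=\log(\Delta_h/h)$ is concave. For $0<x_1<x_2$,

$$\int_{x_1}^{x_2}e^{f_h}\longrightarrow\varphi(x_2)-\varphi(x_1)\in(0,\infty)\qquad(h\to0).\tag{5}$$

By the mean value theorem, each such interval contains a point, depending on $h$, at which $|f_h|$ stays bounded. Given a compact interval $I\subset(0,\infty)$, apply this to two disjoint intervals on its left and one on its right. Concavity then bounds $f_h$ above and below on $I$.

A subsequence of these concave functions therefore converges locally uniformly to a finite concave function $f$. By (5), $\varphi'=e^f$. ∎

### B.3. Proof of Theorem 3.1, Part 3

Put $U=\varphi(X)$ and $V=\varphi(Y)$. Since $\min(U,V)\ge UV/L$, independence gives

$$\mathbb E\max(U,V)\le\mathbb EU+\mathbb EV-\mathbb EU\,\mathbb EV/L.$$

So (2) implies (1) for $r=\infty$.

Conversely, let $\max(\varphi(x),\varphi(y))<\ell<L$. Take independent $U,V\in\{0,\ell\}$ with means $\varphi(x)$ and $\varphi(y)$. Then

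$$\mathbb E\max(U,V)=\varphi(x)+\varphi(y)-\varphi(x)\varphi(y)/\ell.$$

Applying (1) and letting $\ell\uparrow L$ gives (2). Finally, (1) for any $r$ implies (1) for $r=\infty$, because $\max(x,y)\le x\otimes_ry$. ∎

## C. Which Distances Are Cutpoint Additive?

### C.1. Proof of Theorem 5.1: $3\Rightarrow2\Rightarrow1$

For fixed $(\mu,w)$, the statistic $a\mapsto K_a(\mu,w)$ is additive by independence. It satisfies (P) because $w\ge0$. Integration preserves both properties, so 3 implies 2.

Under statement 2, inequality (4) gives the triangle inequality. If $q$ separates $s$ and $t$ in both directions, Lemma 4.1 gives $h_{st}=h_{sq}h_{qt}$ and $h_{ts}=h_{tq}h_{qs}$. Additivity of $g$ then gives cutpoint additivity. ∎

### C.2. Proof of Theorem 5.1: $1\Rightarrow2$

Take rational measures $\alpha,\beta,\gamma,\delta$ with

$$|\alpha|+|\beta|=|\gamma|+|\delta|=1,\qquad\gamma\ne0,\quad\delta\ne0.$$

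Form the walk with edges

$$s\xrightarrow{\alpha}t,\qquad s\xrightarrow{\beta}q,\qquad q\xrightarrow{\gamma}s,\qquad q\xrightarrow{\delta}t,\qquad t\xrightarrow{1}q.$$

It is strongly connected. Its hitting laws satisfy $h_{tq}=1$, $h_{ts}=h_{qs}$ and

$$h_{sq}=\alpha+\beta,\qquad h_{st}=(\beta\gamma)^*(\alpha+\beta\delta),\qquad h_{qt}=(\gamma\beta)^*(\delta+\gamma\alpha).$$

The backward terms cancel in $d(s,t)\le d(s,q)+d(q,t)$, so

$$g\big((\beta\gamma)^*(\alpha+\beta\delta)\big)\le g(\alpha+\beta)+g\big((\gamma\beta)^*(\delta+\gamma\alpha)\big).\tag{6}$$

If $\alpha=0$, then $q$ separates $s$ and $t$, and equality holds.

**Lemma C.1.** *For all nonzero rational measures $a,b$, we have $g(ab)=g(a)+g(b)$.*

*Proof.* Recall that $g$ ignores positive scalar factors. The equality case of (6) therefore gives, for any rational laws $\beta,\gamma,\delta$,

$$g\big(\beta(\tfrac12\gamma\beta)^*\delta\big)=g(\beta)+g\big((\tfrac12\gamma\beta)^*\delta\big).$$

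We may assume that $a,b$ are laws. Put $Z=(\frac12ab)^*$, so that $(\frac12ba)^*b=bZ$. The choices $(\beta,\gamma,\delta)=(ab,1,1)$, $(a,b,b)$ and $(b,a,1)$ give, respectively,

$$g(abZ)=g(ab)+g(Z),\qquad g(abZ)=g(a)+g(bZ),\qquad g(bZ)=g(b)+g(Z).$$

The claim follows because $g(Z)$ is finite. ∎

The next lemma supplies the continuity that we did not assume.

**Lemma C.2.** *Let $y$ be a rational law, $N\ge1$ an integer and $0\le\varepsilon\le1/(2N)$. Then*

$$g(1+\varepsilon y)\le g\big((y/2)^*\big)/N.$$

*Proof.* Define the polynomial $Q$ by $(1-z/2)(1+\varepsilon z)^N=1-Q(z)$. Then $Q(0)=0$ and $Q(1)<1$. For $k\ge1$, the coefficient of $z^k$ in $Q$ is

$$\frac12\binom N{k-1}\varepsilon^{k-1}-\binom Nk\varepsilon^k.$$

It is nonnegative because $\binom Nk\le N\binom N{k-1}$. Hence $Q(y)^*$ is a rational measure, and

$$(y/2)^*=(1+\varepsilon y)^N\,Q(y)^*.$$

Apply Lemma C.1 and use $g(Q(y)^*)\ge0$. ∎

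It remains to prove (P). Since $\gamma(\beta\gamma)^*=(\gamma\beta)^*\gamma$, Lemma C.1 gives $g((\beta\gamma)^*)=g((\gamma\beta)^*)$. Thus (6) reduces to

$$g(\alpha+\beta\delta)\le g(\alpha+\beta)+g(\delta+\gamma\alpha).$$

Let $\alpha,\beta\ne0$, let $y$ be a rational law, and let $0<\lambda<1$. Choose $\delta=\lambda y$ and $\gamma=(1-\lambda)y$, so that $\delta+\gamma\alpha=y(\lambda+(1-\lambda)\alpha)$. Then

$$g(\alpha+\lambda\beta y)\le g(\alpha+\beta)+g(y)+\omega_\alpha(\lambda),\tag{7}$$

where

$$\omega_\alpha(\lambda)=\sup_{0\le\varepsilon\le(1-\lambda)/\lambda}g\big(1+\varepsilon\alpha/|\alpha|\big).$$

By Lemma C.2, $\omega_\alpha(\lambda)\to0$ as $\lambda\to1$. By scaling, (7) holds without the condition $|\alpha|+|\beta|=1$. Apply it again with $(\lambda\beta y,\alpha,1)$ in place of $(\alpha,\beta,y)$:

$$g(\alpha+\beta y)=g(\lambda\beta y+\lambda\alpha)\le g(\alpha+\lambda\beta y)+\omega_{\beta y}(\lambda).$$

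Combining this with (7) and letting $\lambda\to1$ yields

$$g(\alpha+\beta y)\le g(\alpha+\beta)+g(y).$$

For nonzero $a,b$, take $\alpha=by$ and $\beta=a$. We get

$$g(a+b)+g(y)=g(by+ay)\le g(by+a)+g(y),$$

which is (P). If $a=0$, then (P) follows from Lemma C.1 and $g\ge0$. If $b=0$, it is trivial. ∎

### C.3. Proof of Theorem 5.1: $2\Rightarrow3$

We use the following special case of Fritz (2024, Theorem 5.6), stated in the coupling form of his Proposition 4.1.

**Theorem C.3 (Fritz).** *Let $\Gamma$ be a discrete abelian group, preordered by a submonoid $\Gamma_+$. Suppose that there is an element of $\Gamma_+$ such that every element of $\Gamma$ lies below a positive multiple of it. Let $X,Y$ be finitely supported random elements of $\Gamma$. Assume that, for every nonzero homomorphism $\tau:\Gamma\to\mathbb R$ with $\tau(\Gamma_+)\subseteq[0,\infty)$,*

$$\mathbb Ee^{\tau(X)}<\mathbb Ee^{\tau(Y)},\qquad\mathbb Ee^{-\tau(X)}>\mathbb Ee^{-\tau(Y)},$$

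*and that the mean, minimum and maximum of $\tau(X)$ are strictly smaller than those of $\tau(Y)$. Then, for all large $n$, the sums of $n$ independent copies can be coupled so that $\sum Y_i-\sum X_i\in\Gamma_+$ almost surely.*

Repeated use of (P) gives

$$g\Big(\sum_ib_i\Big)\le g\Big(\sum_ib_iy_i\Big)\tag{8}$$

for finitely many rational measures $b_i$, not all zero, and rational laws $y_i$.

**Step 1: finitely supported laws.** If $g(u)=0$, then (8) gives $g(a)\le g(u^n)=0$ for each finitely supported $a$ and large $n$. In that case take $\nu=0$ and go to Step 3. Otherwise $x\mapsto g(x)/g(u)$ belongs to $W$, so $W$ is nonempty.

For finitely supported $a$, extend $K_a$ to negative $\mu$ by the same formula, and to $\mu=-\infty$ by the maximum. It is a continuous nonnegative function on the compact space $\Omega=[-\infty,\infty]\times W$. Moreover, $K_{ab}=K_a+K_b$ and $K_u=1$. We claim that

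$$K_a\le K_b\text{ on }\Omega\quad\Longrightarrow\quad g(a)\le g(b).\tag{9}$$

Let $\Gamma$ be the Grothendieck group of $M$, and let $\Gamma_+$ be the image of $M$. Each nonzero monotone homomorphism $\Gamma\to\mathbb R$ restricts to a positive multiple of an element of $W$. For every $k\ge1$ we have $K_{a^k}<K_{b^ku}$ on $\Omega$, so Theorem C.3 applies.

For some $n$, it gives a coupling of the images of $a^{kn}$ and $(b^ku)^n$ in $\Gamma$. Lift this coupling to $M$ using the conditional laws on the fibers. Each of its finitely many atoms $(x_i,y_i)$ satisfies $x_im_ic_i=y_ic_i$ for some $m_i,c_i\in M$. With $c=\prod_ic_i$, inequality (8) gives

$$g(a^{kn}c)\le g\big((b^ku)^nc\big).$$

By additivity, $g(a)\le g(b)+g(u)/k$. Letting $k\to\infty$ proves (9).

It follows that $\Lambda(K_a-K_b)=g(a)-g(b)$ is well defined, additive and positive on a subgroup of $C(\Omega)$ containing the constant $1$. Extend $\Lambda$ to the rational span. Comparison with rational constants gives $\Lambda(f)\le g(u)\max f$. So $\Lambda$ extends by continuity to the closed real span, and by the Hahn–Banach theorem to $C(\Omega)$, with the same bound.

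This bound makes the extension positive. The Riesz representation theorem now gives a finite positive measure $\nu$ on $\Omega$ with $g(a)=\int K_a\,d\nu$ for every finitely supported law $a$.

**Step 2: negative parameters carry no mass.** Fix $\eta>0$ and put $p=e^{-\eta/2}$. Consider the laws

$$z=(1-p)(pu)^*,\qquad z_N=(1-p)\sum_{j<N}p^ju^j+p^Nu^N.$$

Multiplying the last term of $z_N$ by $z$ turns $z_N$ into $z$. Hence $g(z_N)\le g(z)$ by (P). For $\mu\le-\eta$, that term alone gives

$$K_{z_N}(\mu,w)\ge N\Big(1+\frac{\log p}{|\mu|}\Big)\ge\frac N2.$$

So $\nu\{\mu\le-\eta\}\le2g(z)/N$ for every $N$. Since $\eta$ is arbitrary, $\nu$ is carried by $[0,\infty]\times W$.

**Step 3: the lower bound for rational laws.** Realize a rational law $a$ by a random path $\pi$ through a network with edge set $E$, as in Section 2.3. Its length has an exponential tail. There is a constant $C$ with $w(x_e)\le C$ for all $e\in E$ and $w\in W$. By Jensen's inequality, $0\le K_a\le C\,\mathbb E|\pi|$ on $[0,\infty]\times W$. The same bound holds for both approximations below.

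Let $n_e$ be the number of times $\pi$ uses $e$. For $N\ge1$, let $a_N$ be the finitely supported law of $\prod_ex_e^{\min(n_e,N)}$.

Condition on a possible value $m\in\{0,\dots,N\}^E$ of the truncated counts. The remaining product $\prod_ex_e^{n_e-m_e}$ then has a rational law. Indeed, enlarge the network so that its nodes also record the truncated counts. Label a traversal of $e$ by $x_e$ if its counter is already $N$, and by $1$ otherwise. Take the copy of the exit with counters $m$ as the new exit, and normalize. Since $M$ is commutative, (8) now gives $g(a_N)\le g(a)$.

For finite $\mu$, monotone or bounded convergence gives $K_{a_N}(\mu,w)\to K_a(\mu,w)$. For $\mu=\infty$ the two are equal. This is because the edges of any entrance-to-exit path contain a simple such path, and truncation does not change simple paths. Thus $K_a$ is Borel, and dominated convergence gives

$$\int K_a\,d\nu\le g(a).$$

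**Step 4: the upper bound.** Let $\varepsilon_N=\Pr(|\pi|>N)$. For large $N$, let $b_N$ be the finitely supported law of the label product conditioned on $|\pi|\le N$. For each node $v$ other than the exit, let $y_v$ be the rational law of the label product from $v$ to the exit. By the Markov property,

$$a=(1-\varepsilon_N)b_N+\sum_vB_{N,v}\,y_v,$$

where $B_{N,v}$ collects the initial segments with $N$ edges that end at $v$. These measures are finitely supported and have total mass $\varepsilon_N$.

Put $\zeta=\prod_ex_e\prod_vy_v$. For every atom $x$ of $B_{N,v}$, the law $\zeta^N$ is the product of $xy_v$ and a rational law. Hence (8) and additivity give

$$g(a)\le g\big((1-\varepsilon_N)b_N+\varepsilon_N\zeta^Nb_N\big)=g(b_N)+g\big(1-\varepsilon_N+\varepsilon_N\zeta^N\big).\tag{10}$$

Choose $0<\theta<1$ with $\varepsilon_N/(1-\varepsilon_N)\le\theta^N$ for all large $N$. By (P), the function $\varepsilon\mapsto g(1+\varepsilon\zeta^N)$ is nondecreasing. So the last term of (10) is at most $g(1+(\theta\zeta)^N)$.

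Binary expansion of the exponent gives, for every $j$,

$$(\theta\zeta)^*=\big((\theta\zeta)^{2^j}\big)^*\prod_{k<j}\big(1+(\theta\zeta)^{2^k}\big).$$

By additivity and $g\ge0$,

$$\sum_{k\ge0}g\big(1+(\theta\zeta)^{2^k}\big)\le g\big((\theta\zeta)^*\big)<\infty.$$

The last term of (10) therefore tends to zero along $N=2^k$.

Finally, $K_{b_N}\to K_a$ pointwise. At $\mu=\infty$, equality holds once $N$ exceeds the number of nodes. Dominated convergence in (10) gives $g(a)\le\int K_a\,d\nu$. Together with Step 3, this proves (3). ∎

### C.4. Proof of Corollary 5.2

Restrict $g$ to laws on the submonoid generated by the labels of the given walk. This submonoid has an order unit, so (3) applies. The vector of the $\binom n2$ distances is thus an integral of bounded vectors of classical distances. In finite dimension, such an integral lies in the convex cone generated by the values of the integrand. Carathéodory's theorem for cones gives the bound on the number of terms. ∎

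### C.5. Proof of Corollary 5.3

Finiteness of $d$ on directed triangles shows that $S$ has no zero divisors. Hence $M=S\setminus\{\bar0\}$ is a commutative monoid. Adding a return edge to a network shows that $g$ is finite on every nonzero rational bag.

The proof of Lemma C.1 applies to nonzero rational bags, using the same graph with $\alpha=0$ and omitting the factors $\frac12$. So $g$ is additive on them. In particular,

$$g(a)=g(a\,1^*)-g(1^*).$$

The bag $a\,1^*$ contains infinitely many copies of each element of $a$. Therefore $g(a)$ depends only on the support of $a$.

Every rational law on $M$ has the same support as some rational bag. So $g$ defines a statistic that depends only on supports and induces the same distance $d$, whatever positive transition probabilities are chosen. Apply Theorem 5.1 to the submonoid generated by the costs of the given graph, with order unit $u$.

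The laws $a=\frac23+\frac13u$ and $b=\frac13+\frac23u$ have the same support, so $\int(K_b-K_a)\,d\nu=0$. The integrand is positive for finite $\mu$ and zero for $\mu=\infty$. Hence $\nu$ is carried by $\mu=\infty$. The argument of Appendix C.4 then yields a combination of shortest path distances alone. ∎
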